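# A SHORT ROUTE TO THE LAW OF THE PERTURBED OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizing randomly perturbed scores is a common substitute for sampling a Gibbs distribution. Anonymous (2026) proved two main theorems about it. The first classifies the matroids on which some noise makes the substitution exact, and excludes assignments of three or more rows. The second writes the law of the optimal permutation under Gumbel noise as an integral of a determinant. We give simpler proofs of both at full strength. For the first, one lemma about triangular faces replaces three separate obstructions. For the second, we show that a permutation is optimal with the same probability that a positive matrix with randomly scaled rows has spectral radius at most one. The determinant is then the Jacobian of a single change of variables, and no spanning trees enter the proof.

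## 1 INTRODUCTION

A softmax choice can be made by adding independent Gumbel variables to the scores and keeping the largest sum (Gumbel, 1954; Yellott, 1977). Perturb-and-MAP (Papandreou & Yuille, 2011) applies this recipe to subsets, trees and assignments, with one noise variable per element. The output is easy to compute, but it need not follow the Gibbs distribution.

*The Law of the Perturbed Optimizer* (Anonymous, 2026), called the source below, decides when it can (Theorem 1) and computes the law over permutations under Gumbel noise (Theorem 2). Its proof of the classification meets three obstructions and refutes each by a different method: inclusion–exclusion, a mixed third derivative and a variance identity. Its proof of the law splits the optimality event by shortest-path trees, changes $n^2$ variables on each piece, sums the pieces by the matrix-tree theorem and averages over roots.

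> *Do the three obstructions have one cause? Can the determinant be reached without summing over trees?*

Both answers are yes. Under exact noise, a structure that leads one rival in a triangular face by a large amount usually leads the other by nearly the same amount. Large leads therefore pass along chains of triangles, and each obstruction contains a short chain on which equal leads violate a linear identity.

For the law, a permutation is optimal when $n$ monotone inequalities, one for each row, have a common solution. Given the other rows, a row needs to be tested at only one point. Its noise can therefore be replaced by a single uniform threshold. What remains is a volume in the unit cube, which Perron's theorem parametrizes.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, $\rho(A)$ for the spectral radius of $A$, and $\mathrm{TV}(p,q)=\max_A|p(A)-q(A)|$. Inequalities and minima of vectors are taken coordinatewise.

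### 2.1 Structures and Their Laws

Fix a finite set $E$ and a nonempty set $\mathcal X\subseteq\{0,1\}^E$ of structures. Scores $\theta\in\mathbb R^E$ define the Gibbs distribution $p_\theta(x)=e^{\langle\theta,x\rangle}/Z(\theta)$ on $\mathcal X$.

Let $\xi\in\mathbb R^E$ have an arbitrary law $\nu$, the same for all $\theta$. The perturbed optimizer $x^*(\theta)$ maximizes $\langle\theta+\xi,x\rangle$ over $\mathcal X$, with a fixed rule for ties. Its law is $Q^\nu_\theta$, and $\nu$ is *exact* if $Q^\nu_\theta=p_\theta$ for all $\theta$. We drop the superscript when the entries of $\xi$ are independent standard Gumbel variables, with distribution function $\exp(-e^{-q})$.

Bases of a matroid are identified with their indicator vectors, and $U_{k,\ell}$ is the matroid whose bases are all $k$-subsets of $\ell$ elements. An assignment is an injection $\sigma:[n]\to[N]$, identified with the matrix $P_\sigma$ that has ones at the entries $(i,\sigma(i))$ and zeros elsewhere.

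### 2.2 Classical Facts

*The Gumbel-max trick* (Gumbel, 1954; Yellott, 1977). For independent standard Gumbel $\xi_j$, the index $i$ maximizes $a_j+\xi_j$ with probability $e^{a_i}/\sum_j e^{a_j}$.

*Basis exchange* (Oxley, 2011, Section 1.2). If $B,B'$ are bases and $b\in B\setminus B'$, then $B-b+b'$ is a basis for some $b'\in B'\setminus B$. For $e\notin B$, the element $e$ and those $b\in B$ for which $B-b+e$ is a basis together form a circuit.

*Perron's theorem* (Horn & Johnson, 2013, Chapter 8). A square matrix $A$ with positive entries has positive left and right eigenvectors for the eigenvalue $\rho(A)>0$. This eigenvalue is algebraically simple, and all others have smaller modulus. Up to scale, $A$ has no other positive right eigenvector.

## 3 The Two Theorems

Theorems 1 and 2 are those of the source, under the same numbers. Appendices A and B prove them in full.

### 3.1 Exact Noise Laws

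A connected graph is a cactus if no two of its cycles share an edge.

**Theorem 1** (classification; Anonymous, 2026). *(a) The bases of a matroid admit an exact noise law if and only if the matroid is a direct sum of matroids $U_{1,\ell}$ and $U_{\ell-1,\ell}$ with $\ell\ge1$. The spanning trees of a connected simple graph admit one if and only if the graph is a cactus. On the $k$-subsets of $[n]$ with $2\le k\le n-2$, for all $\nu$,*
$$\sup_\theta \mathrm{TV}(p_\theta,Q^\nu_\theta)\ \ge\ \delta_0=\frac{8\sqrt2-5\sqrt5}{12}.$$

*(b) If $N\ge n\ge3$, the assignments of $n$ rows to $N$ columns admit no exact noise law.*

A *face* is a nonempty subset of $\mathcal X$ obtained by prescribing the values of some coordinates. A *triangle* is a face with three structures. Two vectors are *linked* if they equal $x-x'$ and $x-x''$ for some triangle $\{x,x',x''\}$.

**Lemma 1** (chains of triangles). *Suppose that $\mathcal X$ admits an exact noise law. Let $d_0,\dots,d_m$, $m\ge1$, be vectors with $d_{i-1}$ linked to $d_i$ for each $i\in[m]$. Then every linear relation $\sum_i c_id_i=0$ has $\sum_i c_i=0$.*

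The proof finds, for arbitrarily large $t$, a value of the noise at which every $\langle\xi,d_i\rangle$ equals $t+O(1)$. Each matroid outside the stated class contains a chain with $d_0-d_2+d_3=0$. Assignments of three or more rows contain one with $d_0-d_1+d_2-d_3+d_4=0$. In both relations the coefficients sum to one.

### 3.2 Assignments

For $\eta\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$, put
$$S_\eta(y)_{ij}=\frac{e^{\eta_{ij}+y_j}}{\sum_k e^{\eta_{ik}+y_k}},\qquad \psi_\eta(y)=\frac{e^{\sum_j y_j}}{\prod_i\sum_j e^{\eta_{ij}+y_j}}.$$

**Theorem 2** (Gumbel matching; Anonymous, 2026). *Let $\eta\in\mathbb R^{n\times n}$ and let $\sigma$ be a permutation of $[n]$. Integrating over $y_2,\dots,y_n$ at $y_1=0$,*
$$Q_\eta(\sigma)=\frac{e^{\langle\eta,P_\sigma\rangle}}{n}\int_{\mathbb R^{n-1}}\psi_\eta(y)\,\det\Big(I-P_\sigma^\top S_\eta(y)+\tfrac1n\mathbf 1\mathbf 1^\top\Big)\,dy,$$
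*where the determinant is positive. Thus $Q_\eta(\sigma)/p_\eta(\sigma)$ is $Z(\eta)/n$ times the integral.*

Permuting the rows reduces the theorem to $\sigma=\mathrm{id}$. The proof then passes through the following description of the law. For $u\in(0,\infty)^n$, let $A(u)$ be the matrix with entries $u_i\,e^{\eta_{ij}-\eta_{ii}}$.

**Proposition 1** (spectral form of the law). *If $U$ is uniform on $(0,1)^n$, then*
$$Q_\eta(\mathrm{id})=\mathbb P\big(\rho(A(U))\le1\big).$$

Theorem 2 computes this volume in the coordinates $(t,y)$, where $t$ is the Perron eigenvalue of $A(u)$ and $(e^{y_j})_j$ its eigenvector. The integrand comes from the Jacobian, and the factor $1/n$ is $\int_0^1t^{n-1}dt$.

Two cases can be checked by hand. At $\eta=0$ we have $\rho(A(U))=\sum_iU_i$, which is at most one with probability $1/n!$. At $n=2$ the event says that the sum of the two standard logistic variables $\log\frac{U_i}{1-U_i}$ is at most $\eta_{11}+\eta_{22}-\eta_{12}-\eta_{21}$. Comparing the two permutations directly gives the same probability.

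## 4 Related Work

The only earlier proofs of Theorems 1 and 2 that we know are in the source, and Appendix A keeps several of its ideas. These are the restriction to faces by extreme scores, the four-vertex path in the exchange graph, the identity between even and odd permutations, and the construction of the exact noise laws. The argument for the constant $\delta_0$ is also the source's. We only shorten it by evaluating at the extremal point found there. All these steps are proved again below.

The new step for Theorem 1 is Lemma 1. With it, the classification needs no derivative, no moment and no distinction between excluded minors. Reading choice probabilities as a joint distribution function, which starts the lemma's proof, is standard in discrete choice (Armstrong & Vickers, 2015). Jain et al. (2026) use it to exclude additive noise for entmax by finding a box of negative mass, as the source does for its matroid with five bases.

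The closest argument to the source's proof of Theorem 2 is that of Mordant (2026) for uniform costs. It also uses shortest-path trees, one chart per tree and an average over roots. Mordant notes that the shortest-path potential is the least feasible one, and minimality is the property we retain. Least elements of such systems are classical (Cottle & Veinott, 1972).

Replacing independent inputs one at a time is the scheme of Lindeberg (1922), and the source conditions on all but one vertex in its treatment of general graphs. Our passage to uniform thresholds is analogous to the equivalence of cascade and threshold models of influence (Kempe et al., 2003). We know of no earlier statement of Proposition 1.

## 5 Conclusion

The classification reduces to one union bound along a chain of triangles. The law of Gumbel matching reduces to a row replacement and one $n\times n$ Jacobian, in place of the tree charts, the slack integrals, the matrix-tree theorem and the average over roots. The source's further results on calibration, estimation, rectangular laws and general graphs are not treated here.

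## A Exact Noise Laws

### A.1 Faces

Fix $\nu$ and put $\varepsilon=\sup_\theta\mathrm{TV}(p_\theta,Q_\theta^\nu)$. Call $\theta$ *generic* if the perturbed scores of the structures are almost surely distinct. Each $\langle\xi,x-x'\rangle$ has at most countably many atoms, so every $\theta$ outside countably many hyperplanes is generic. In particular, generic scores are dense.

For generic $\theta$, a face $F$ and $G\subseteq F$,
$$\big|\,\mathbb P(\text{the maximizer of }\langle\theta+\xi,\cdot\rangle\text{ over }F\text{ lies in }G)-p_\theta(G\mid F)\,\big|\le\varepsilon. \tag{A.1}$$
To see this, let $c$ be $1$ on the coordinates prescribed to be one, $-1$ on those prescribed to be zero, and $0$ elsewhere. Then $\langle c,\cdot\rangle$ is constant on $F$ and smaller on $\mathcal X\setminus F$. As $\Lambda\to\infty$, the optimizer $x^*(\theta+\Lambda c)$ almost surely settles at the maximizer in (A.1), while $p_{\theta+\Lambda c}(G)\to p_\theta(G\mid F)$. Bounded convergence gives (A.1).

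### A.2 Chains of Triangles

*Proof of Lemma 1.* Let $\xi$ have an exact law and put $L_i=\langle\xi,d_i\rangle$.

*One link.* Write $d_{i-1}=x-x'$ and $d_i=x-x''$ for a triangle. Three distinct $0/1$ vectors are not collinear, so $\theta\mapsto(a,b)=(-\langle\theta,d_{i-1}\rangle,-\langle\theta,d_i\rangle)$ maps onto $\mathbb R^2$. Applying (A.1) with $\varepsilon=0$ and $G=\{x\}$ gives
$$\mathbb P(L_{i-1}>a,\ L_i>b)=\frac1{1+e^a+e^b}$$
for a dense set of $(a,b)$. The left side is monotone and the right side continuous, so this holds for all $(a,b)$. Sending either argument to $-\infty$ shows that $\mathbb P(L_j>a)=1/(1+e^a)$ for $j=0,\dots,m$. Subtracting,
$$\mathbb P(L_{i-1}>a,\ L_i\le b)=\frac{e^b}{(1+e^a)(1+e^a+e^b)}\le e^{b-2a}.$$

*The chain.* Fix $r$ with $e^r>4m+2$. For $t\ge0$ put $t_i=t-(2^i-1)r$, so that $t_0=t$ and $t_i-2t_{i-1}=-t-r$. The event $\{L_0>t\}$ has probability at least $e^{-t}/2$. Each of the $2m+1$ events
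$$\{L_{i-1}>t_{i-1},\ L_i\le t_i\}\quad(1\le i\le m),\qquad \{L_i>t+r\}\quad(0\le i\le m)$$
has probability at most $e^{-t-r}$. Hence some outcome has $L_0>t$ and avoids all of them.

At that outcome, induction gives $t_i<L_i\le t+r$, and so $|L_i-t|\le2^mr$, for every $i$. Since $\sum_ic_iL_i=0$,
$$t\,\Big|\sum_ic_i\Big|\le2^mr\sum_i|c_i|.$$
As $t$ is arbitrary, $\sum_ic_i=0$. □

### A.3 Matroid Bases

*Sufficiency.* Both the optimization and the Gibbs distribution factor over a direct sum, so we take independent noise on the summands. Standard Gumbel noise is exact on $U_{1,\ell}$. On $U_{\ell-1,\ell}$ the optimizer omits the element of least perturbed score. With negated Gumbel noise it omits $e$ with probability proportional to $e^{-\theta_e}$, as $p_\theta$ does.

*Necessity.* Suppose that the matroid $\mathcal M$ admits an exact noise law. Fix a basis $B$. Its exchange graph is the bipartite graph on $E$ that joins $b\in B$ to $e\notin B$ when $B-b+e$ is a basis. We claim that this graph contains no path on four vertices.

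Otherwise, label such a path $1,3,2,4$ in order, with $1,2\in B$. Put $C=B\setminus\{1,2\}$ and let $x_{ij}$ be the indicator of $C\cup\{i,j\}$. Then $x_{12},x_{13},x_{23},x_{14}$ are bases. Exchanging $1$ out of $x_{14}$ for an element of $x_{23}$ shows that $x_{24}$ or $x_{34}$ is a basis. The list of four bases is symmetric in $2$ and $3$, so we may assume that $x_{24}$ is one.

Prescribe ones on $C$ and zeros outside $C\cup\{1,2,3,4\}$. If in addition we exclude $4$, exclude $3$, or include $1$, we obtain respectively the triangles
$$\{x_{12},x_{13},x_{23}\},\qquad\{x_{12},x_{14},x_{24}\},\qquad\{x_{12},x_{13},x_{14}\}.$$
In this order, they link the consecutive vectors of the chain
$$d_0=x_{13}-x_{12},\quad d_1=x_{13}-x_{23}=x_{14}-x_{24},\quad d_2=x_{14}-x_{12},\quad d_3=x_{14}-x_{13}.$$
But $d_0-d_2+d_3=0$, contrary to Lemma 1. This proves the claim.

Every component $K$ of the exchange graph is therefore a star, possibly a single vertex. Each $e\notin B$ forms a circuit with its neighbors, so $B\cap K$ spans $K$, and the ranks of the sets $K$ add up to $|B|$. By counting, every basis of $\mathcal M$ meets each $K$ in a basis of $K$. Conversely, a union of bases of the sets $K$ spans $E$ and has $|B|$ elements, so it is a basis. Thus $\mathcal M$ is the direct sum of its restrictions to the stars.

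A star centered in $B$ has rank one and no loops, so its restriction is $U_{1,|K|}$. A star centered outside $B$ is a circuit, so its restriction is $U_{|K|-1,|K|}$.

*Spanning trees.* The circuits of a graph's matroid are its cycles. A simple graph has none of length two, so it has no summand $U_{1,\ell}$ with $\ell\ge2$. The summand $U_{1,1}$ has no circuit, and the only circuit of $U_{\ell-1,\ell}$ is its ground set. Exactness therefore forces the cycles to be edge-disjoint. Conversely, the matroid of a cactus is the direct sum of one $U_{\ell-1,\ell}$ per cycle and one $U_{1,1}$ per remaining edge.

### A.4 The Constant for Subsets

Let $2\le k\le n-2$ and $w=\theta+\xi$. Pointwise,
$$\mathbf 1\{w_1>w_2\}+\mathbf 1\{w_1>w_3\}=\mathbf 1\{w_1>\max(w_2,w_3)\}+\mathbf 1\{w_1>\min(w_2,w_3)\}.$$
The bounds on $k$ provide faces in which the remaining choice is one of $\{1,2\}$, one of $\{1,3\}$, one of $\{1,2,3\}$, or two of $\{1,2,3\}$. For generic $\theta$, the four events say that the maximizer over the corresponding face contains $1$. Taking expectations and applying (A.1) four times, with $v_i=e^{\theta_i}$,
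$$\frac{v_1}{v_1+v_2}+\frac{v_1}{v_1+v_3}-\frac{v_1}{v_1+v_2+v_3}-\frac{v_1(v_2+v_3)}{v_1v_2+v_1v_3+v_2v_3}\le4\varepsilon.$$
By continuity this holds for all positive $v$. At $v=(1+u,1-u,1-u)$ the left side is $u(1-u^2)/(9-u^2)$. For $u=2\sqrt2-\sqrt5$ it equals $(2\sqrt2-\sqrt5)(7-2\sqrt{10})/9=4\delta_0$. This completes the proof of Theorem 1(a). □

### A.5 Assignments

Prescribe ones at $(i,i)$ for $4\le i\le n$ and zeros at all other entries outside $[3]\times[3]$. The resulting face consists of the even permutations $x_1,x_2,x_3$ and the odd permutations $z_1,z_2,z_3$ of the block. These are the maps $i\mapsto a+i$ and $i\mapsto b-i$ modulo $3$. So each entry of the block lies in exactly one even and one odd permutation, and each even–odd pair shares an entry.

It follows that $x_1+x_2+x_3=z_1+z_2+z_3$. It also follows that any two even permutations and one odd permutation form a triangle: forbid the entries that the third even permutation shares with the other two odd ones. Consecutive vectors in
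$$x_1-z_1,\qquad x_1-x_2,\qquad x_1-z_2,\qquad x_1-x_3,\qquad x_1-z_3$$
are therefore linked. Their alternating sum is zero, while its coefficients sum to one. Lemma 1 gives Theorem 1(b). □

## B Gumbel Matching

Theorem 2 and Proposition 1 are immediate for $n=1$, so let $n\ge2$. The row permutation $\eta'=P_\sigma^\top\eta$ satisfies
$$Q_{\eta'}(\mathrm{id})=Q_\eta(\sigma),\qquad \operatorname{tr}\eta'=\langle\eta,P_\sigma\rangle,\qquad S_{\eta'}=P_\sigma^\top S_\eta,\qquad\psi_{\eta'}=\psi_\eta,$$
so we may take $\sigma=\mathrm{id}$. Write $s_i(y)=S_\eta(y)_{ii}\in(0,1)$, and note that $\prod_is_i(y)=e^{\operatorname{tr}\eta}\psi_\eta(y)$.

### B.1 Replacing the Rows

**Lemma B.1** (uniform thresholds). *If $U$ is uniform on $(0,1)^n$, then*
$$Q_\eta(\mathrm{id})=\mathbb P\big(U\le s(y)\text{ for some }y\in\mathbb R^n\big).$$

*Proof. Two systems.* Let $w=\eta+\xi$, take $U$ independent of $\xi$, and define
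$$f_i(y)=\max_{j\ne i}\,(w_{ij}-w_{ii}+y_j),\qquad g_i(y)=\log\Big(\frac{U_i}{1-U_i}\sum_{j\ne i}e^{\eta_{ij}-\eta_{ii}+y_j}\Big).$$
The identity is optimal for $w$ if and only if some $y$ satisfies $y_i\ge f_i(y)$ for all $i$. This is assignment duality (Kuhn, 1955). Indeed, summing $w_{ii}+y_i\ge w_{i\tau(i)}+y_{\tau(i)}$ over $i$ shows that no permutation $\tau$ does better. Conversely, if the identity is optimal, no cycle has positive weight for the arc weights $w_{ij}-w_{ii}$, and we may let $y_i$ be the largest weight of a walk starting at $i$.

Ties have probability zero, so $Q_\eta(\mathrm{id})$ is the probability that $y\ge f(y)$ is solvable. On the other hand, $y_i\ge g_i(y)$ is equivalent to $U_i\le s_i(y)$. We must therefore show that $y\ge f(y)$ and $y\ge g(y)$ are solvable with equal probability. At each fixed $y$, the Gumbel-max trick gives
$$\mathbb P\big(y_i\ge f_i(y)\big)=s_i(y)=\mathbb P\big(y_i\ge g_i(y)\big). \tag{B.1}$$

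*One test point.* Choose $h_k\in\{f_k,g_k\}$ for every $k$, and fix a row $i$. Each $h_k$ is continuous and nondecreasing, and $h_k(y+c\mathbf 1)=h_k(y)+c$. In solving $y\ge h(y)$ we may thus require $y_i=0$. Consider
$$D=\{y\in\mathbb R^n:\ y_i=0,\ \ y_k\ge h_k(y)\text{ for all }k\ne i\}.$$
This set is closed. It is bounded below, because the term $j=i$ alone gives a lower bound on $h_k(y)$. By monotonicity, it contains the minimum of any two of its points.

If $D$ is nonempty, then $\sum_ky_k$ attains its minimum over $D$ at some $y^*$. For $y\in D$, the point $\min(y,y^*)$ lies in $D$ and cannot have a smaller sum, so $y^*\le y$. Since $h_i$ is nondecreasing,
$$y\ge h(y)\text{ is solvable}\quad\Longleftrightarrow\quad D\ne\varnothing\ \text{ and }\ y^*_i\ge h_i(y^*). \tag{B.2}$$
The solvability events and the events $\{D\neq\varnothing,\ y^*\le b\}=\{\exists y\in D: y\le b\}$ are projections of $\sigma$-compact sets of triples $(w,U,y)$. They are therefore Borel, and $y^*$ is measurable.

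*Replacement.* Both $D$ and $y^*$ depend only on the rows other than $i$. Condition on those rows. By (B.1), the event (B.2) has the same conditional probability for $h_i=f_i$ as for $h_i=g_i$. Replacing $f_1,\dots,f_n$ in turn by $g_1,\dots,g_n$ proves the lemma. □

### B.2 The Volume

*Proof of Proposition 1 and Theorem 2. Coordinates.* Write $e^y=(e^{y_j})_j$. From the definitions,
$$\big(A(u)e^y\big)_i=\frac{u_i}{s_i(y)}\,e^{y_i}.$$
Hence $u=t\,s(y)$ holds exactly when $e^y$ is an eigenvector of $A(u)$ with eigenvalue $t$. By Perron's theorem,
$$\Phi(t,y)=t\,s(y)$$
is a bijection from $(0,\infty)\times\{y_1=0\}$ onto $(0,\infty)^n$, and $t=\rho(A(u))$ at $u=\Phi(t,y)$.

If $t\le1$, then $u\le s(y)$. Conversely, if $u\le s(y')$ for some $y'$, then $A(u)e^{y'}\le e^{y'}$, and multiplying by a positive left Perron eigenvector gives $t\le1$. The event of Lemma B.1 is thus $\{\rho(A(U))\le1\}$, which proves Proposition 1. It also follows that $Q_\eta(\mathrm{id})$ is the volume of $\Phi\big((0,1]\times\{y_1=0\}\big)$, a subset of the unit cube.

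*The Jacobian.* Put $L=I-S_\eta(y)$, with columns $L_1,\dots,L_n$. Then $\partial_t\Phi_i=s_i$ and $\partial_{y_j}\Phi_i=t\,s_iL_{ij}$, so
$$\det\Phi'(t,y)=t^{n-1}\prod_is_i(y)\;\det\big[\mathbf 1,L_2,\dots,L_n\big].$$
The last determinant equals $\det(L+\frac1n\mathbf 1\mathbf 1^\top)$. Indeed $L\mathbf 1=0$, so adding the other columns of $L+\frac1n\mathbf 1\mathbf 1^\top$ to its first turns that column into $\mathbf 1$. Subtracting $\frac1n\mathbf 1$ from each other column then leaves $L_2,\dots,L_n$.

The matrix $L+\frac1n\mathbf 1\mathbf 1^\top$ fixes $\mathbf 1$ and acts as $I-S_\eta(y)$ on $\mathbb R^n/\mathbb R\mathbf 1$. Its determinant is therefore $\prod(1-\lambda)$ over the $n-1$ eigenvalues $\lambda\ne1$ of the positive stochastic matrix $S_\eta(y)$. These satisfy $|\lambda|<1$, and the nonreal ones come in conjugate pairs, so the product is positive.

Thus $\Phi$ is a diffeomorphism, and the change of variables gives
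$$Q_\eta(\mathrm{id})=\int_0^1t^{n-1}\,dt\int_{\mathbb R^{n-1}}e^{\operatorname{tr}\eta}\,\psi_\eta(y)\,\det\Big(I-S_\eta(y)+\tfrac1n\mathbf 1\mathbf 1^\top\Big)\,dy.$$
The first integral is $1/n$, which proves Theorem 2. □
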